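\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\lev}[2]{\ensuremath{\frac{\text{#1}}{\text{#2}}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Delegated Fair Division with Arbitrary Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In delegated fair division, indivisible goods are allocated to agents who belong to $k$ centers of equal size, and envy must be small both among the centers and among all the agents. Envy-freeness up to one good (EF1) at both levels was known only for restricted preferences. We study arbitrary additive valuations. If centers evaluate one another by reassigning whole bundles, we prove that EF1 can be achieved at both levels while leaving at most $k-1$ goods unallocated, however many agents and goods there are. There is also a complete allocation that is EF1 for the centers and EF2 for the agents. If centers evaluate one another by reassigning single items, then no constant $c$ makes EF$c$ always attainable at both levels, even with two agents per center and with half of the goods discarded. Our method also gives balanced EF1 allocations for any number of agents with monotone gross substitutes valuations. This answers the question of Deligkas et al.\ on one-to-one allocations for bundle-based centers. Our positive results are existence theorems; they do not give polynomial-time algorithms.
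\end{abstract}

\section{Introduction}

Resources often reach their recipients through an intermediary. A charity supplies food banks that serve households, and a university equips departments that host research teams. Deligkas, Fasoulakis, Ioannidis, Mancho and Markakis~\cite{DFIMM} model such situations as \emph{delegated fair division}. There are $k$ \emph{centers}, each representing $n$ agents and caring about their total value. The goal is an allocation that is envy-free up to one good (EF1) among the centers, and at the same time EF1 among all $kn$ agents. The latter property is called \emph{inter-EF1}, and the combination is written \lev{EF1}{inter-EF1}.

A center judges the share of another center by asking how well it could serve its own agents with it. A \emph{bundle-based} center imagines handing the other center's $n$ bundles to its own $n$ agents in the best way. An \emph{item-based} center imagines redistributing the goods one by one.

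Each level is easy on its own. Together they are hard, because the errors of the agents add up. If every agent may fall short by one good, then a center may fall short by $n$ goods. Nor can this be repaired by letting centers exchange their shares, since an exchange that benefits a center can ruin some of its agents. Accordingly, the inter-fairness theorems of~\cite{DFIMM} assume identical valuations, a common ranking within each center, or two possible values per good. They leave open whether the two levels can be reconciled for general additive valuations, even if one allows the removal of a constant number of goods.

\subsection{Contribution}

We answer this question. The answer is positive for bundle-based centers and negative for item-based centers. Our main result is the following.

\begin{theorem}\label{thm:main}
Consider $k$ centers with $n$ agents each. Suppose that the agents have nonnegative additive valuations and that the centers have bundle-based valuations, either realized or potential. Then each of the following exists:
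\begin{enumerate}[label=(\alph*),itemsep=3pt]
\item an \lev{EF1}{inter-EF1} allocation that leaves at most $k-1$ goods unallocated;
\item a complete \lev{EF1}{inter-EF2} allocation;
\item a complete \lev{EF$k$}{inter-EF1} allocation;
\item a complete \lev{EF2}{intra-EF1} allocation.
\end{enumerate}
\end{theorem}

The terms are defined in Section~\ref{sec:prelims}. None of the bounds depends on $n$ or on the number of goods. We do not prove that a \emph{complete} \lev{EF1}{inter-EF1} allocation always exists. We do prove it when there are at most $kn$ goods (Corollary~\ref{cor:one}). This includes the one-to-one case, which is posed as an open problem in~\cite{DFIMM}. We deduce it from a result about ordinary fair division: any number of agents with monotone gross substitutes valuations admit an EF1 allocation whose bundle sizes differ by at most one (Theorem~\ref{thm:balanced}).

We begin in Section~\ref{sec:item} with the negative result. For item-based centers, \lev{EF$c$}{inter-EF$c$} can require $c=\Omega(\log k)$, even with two agents per center and with up to half of the goods unallocated. This holds for the potential variant too, whereas the impossibility of \lev{EF1}{inter-EF1} in~\cite{DFIMM} concerns only the realized variant.

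Section~\ref{sec:market} develops our main tool. We let the centers shop in an artificial market and try to make them spend the same amount. Instead of clearing the market, we look for \emph{separating} prices, at which no good is wanted by two bidders, even in a tie. After a small perturbation of the values, $k-1$ spare goods are enough for such prices to exist, whatever value each center places on money. Separating prices are closed under coordinatewise minimum, so they can be chosen continuously, and a fixed-point argument then equalizes spending up to one exchange per center. In Section~\ref{sec:bundle} we represent every agent by a sequence of bidders, so that the same prices control envy at both levels.

\subsection{Related work}

The closest work is~\cite{DFIMM}. For bundle-based centers, it computes complete \lev{EF1}{inter-EF1} allocations in polynomial time when valuations are binary, or when the agents of each center rank the goods alike. Scarlett, Teh and Zick~\cite{STZ} also combine individual and group EF1. For general additive valuations they obtain a factor $1/3$ at the group level, where a group evaluates other goods by the average valuation of its members. Lucet et al.~\cite{LBBM} study deeper hierarchies with comparisons between siblings. They obtain weighted EF1 under a pessimistic evaluation of other shares, and show that it can fail under average and optimistic evaluations.

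When every agent receives at most one good, a center has a matching valuation, as in Benabbou et al.~\cite{BCEZ}, and the problem becomes one of \emph{balanced} EF1. For monotone valuations, balanced EF1 allocations were shown to exist for two agents by Kyropoulou, Suksompong and Voudouris~\cite{KSV}. Cookson, de Raaij, Dupr\'e la Tour and Shah~\cite{CRDS} recently proved existence for identical valuations and for a prime-power number of agents, leaving the general case open.\footnote{We compare with their arXiv paper. We have not consulted the separate addendum to which it links.} Their theorem implies our Theorem~\ref{thm:balanced} and Corollary~\ref{cor:one} when $k$ is a prime power. We remove this restriction for gross substitutes. Our rounding follows the same pattern as theirs: keep a few goods spare, give the parties disjoint pools with controlled use of dummy goods, and walk by single exchanges within each pool. They obtain the pools from equivariant topology, using the symmetry between bundle positions. We obtain them from prices. This works for every $k$, and it lets us impose fairness among the agents as well.

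Several other ingredients have classical sources. Fairness through equal artificial budgets goes back to Hylland and Zeckhauser~\cite{HZ} in the assignment setting; see also Budish~\cite{Budish}. Fixed points over welfare weights are due to Negishi~\cite{Negishi}, and Mahara~\cite{Mahara} combines them with perturbed values to obtain EF1. The lattice property of Walrasian prices~\cite{GS} and the contractibility of tropically convex sets~\cite{DS} are the models for Lemmas~\ref{lem:min} and~\ref{lem:select}. Our sequence of bidders imitates the iterated matchings of Brustle et al.~\cite{BDNSV}, which produce EF1 allocations supported by payments. Finally, leaving fewer goods unallocated than there are parties is familiar from work on EFX~\cite{CKMS}. Here only the centers are counted as parties.

\section{Model and preliminaries}\label{sec:prelims}

We use the model of~\cite{DFIMM}. There are $k\ge2$ centers $C_1,\dots,C_k$ and a set $M$ of $m$ goods. Center $C_j$ has a set $N_j$ of $n$ agents, and $N$ is the disjoint union of these sets. Each agent $a$ has a nonnegative additive valuation $v_a$. An \emph{allocation} gives pairwise disjoint bundles $A_a\subseteq M$ to the agents. It is \emph{complete} if every good is allocated. The \emph{bundling} of $C_j$ is $B_j=(A_a)_{a\in N_j}$, and $B_j\setminus Z$ is obtained by deleting the goods of $Z$ from its bundles.

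The value of $C_i$ for a bundling $B=(X_1,\dots,X_n)$ is defined in one of two ways:
\begin{align*}
\text{\emph{bundle-based:}}\quad & v_{C_i}(B)=\max_{\text{bijections }\pi:N_i\to[n]}\ \sum_{a\in N_i}v_a(X_{\pi(a)}),\\
\text{\emph{item-based:}}\quad & v_{C_i}(B)=\sum_{g\in X_1\cup\dots\cup X_n}\ \max_{a\in N_i}v_a(g).
\end{align*}
The \emph{own value} of $C_i$ is $v_{C_i}(B_i)$ in the \emph{potential} variant, and $\sum_{a\in N_i}v_a(A_a)$ in the \emph{realized} variant.

\subsection{Envy-based fairness concepts}

\begin{definition}
Let $c\geq 1$ be an integer. An allocation is
\begin{itemize}[itemsep=2pt]
\item \emph{EF$c$ for the centers} if, for all $i\ne j$, there is a set $Z$ of at most $c$ goods such that the own value of $C_i$ is at least $v_{C_i}(B_j\setminus Z)$;
\item \emph{inter-EF$c$} if, for all agents $a,a'$, there is a set $Z$ of at most $c$ goods such that $v_a(A_a)\ge v_a(A_{a'}\setminus Z)$;
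\item \emph{intra-EF$c$} if the previous condition holds whenever $a$ and $a'$ belong to the same center.
\end{itemize}
\end{definition}

The notation $\frac{F_1}{F_2}$ means $F_1$ for the centers together with $F_2$ for the agents. The realized value never exceeds the potential value. It is therefore enough to prove positive results for the realized variant and negative results for the potential variant.

\subsection{Valuated matroids}

We write $S-g+h$ for $(S\setminus\{g\})\cup\{h\}$, and $p(S)$ for $\sum_{g\in S}p(g)$.

\begin{definition}[\cite{DW}]
A \emph{valuated matroid} on a finite set $G$ consists of a nonempty family $\F$ of equally large subsets of $G$, called \emph{bases}, and a function $\omega:\F\to\R$ with the following property. For all $S,S'\in\F$ and $g\in S\setminus S'$, there is $h\in S'\setminus S$ such that $S-g+h$ and $S'-h+g$ are bases and
\begin{equation}\label{eq:exchange}
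\omega(S)+\omega(S')\le\omega(S-g+h)+\omega(S'-h+g).
\end{equation}
\end{definition}

The property is preserved by positive scaling, by adding an additive function, and by restricting to the bases inside a set that contains a base. If $S$ and $S'$ both maximize $\omega$, then so do the two sets on the right of~\eqref{eq:exchange}. Hence any two maximizers are joined by a sequence of maximizers in which each step exchanges one good.

We need the existence of supporting prices. This is a standard consequence of a theorem of Murota~\cite{Murota}, which we state in Appendix~\ref{app:prelims} together with the derivation.

\begin{lemma}\label{lem:walras}
Let $(\F_b,\omega_b)_{b\in I}$ be valuated matroids on $G$. Suppose that $(X_b)_{b\in I}$ maximizes $\sum_b\omega_b(X_b)$ over all partitions of $G$ into bases $X_b\in\F_b$. Then there is $p\in\R^G$ such that each $X_b$ maximizes $\omega_b(S)-p(S)$ over $S\in\F_b$.
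\end{lemma}

Every function on the singletons of $G$ is a valuated matroid. Theorem~\ref{thm:main} uses only this case, in which Lemma~\ref{lem:walras} is linear programming duality for the assignment problem.

\section{Warm up: Centers with item-based valuations}\label{sec:item}

We first show that the two levels can be in real conflict. In our instance, an item-based center effectively cares about one set of goods, while one of its agents cares only about the complement. Complementary preferences are a device from lower bounds for fair division among groups~\cite{MS,Dupre}.

\begin{theorem}\label{thm:item}
For every integer $c\ge1$, there is an instance with $k=2^{64c}$ centers, two additive agents per center and $16ck$ goods, with the following property. Under item-based valuations, either potential or realized, no allocation of at least half of the goods is \lev{EF$c$}{inter-EF$c$}.
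\end{theorem}

Put $d=16c$, so that $k=16^d$ and $m=dk$. The next lemma is a union bound, proved in Appendix~\ref{app:item}.

\begin{lemma}\label{lem:random}
There are sets $X_1,\dots,X_k\subseteq M$ such that the following holds for any $k/2$ pairwise disjoint sets of at most $2d$ goods each. Fewer than $k/4$ indices $j$ are such that $X_j$ contains none of these sets, and fewer than $k/4$ indices $j$ are such that $M\setminus X_j$ contains none of them.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:item}]
The first agent of $C_j$ values each good of $X_j$ at $1$. The second values each good outside $X_j$ at $1/(2m)$. All other values are zero. The item-based value of a set $S$ for $C_j$ then lies between $|S\cap X_j|$ and $|S\cap X_j|+1/2$.

Suppose that an \lev{EF$c$}{inter-EF$c$} allocation uses at least $m/2=8ck$ goods, and let $M_j$ be the set of goods given to the agents of $C_j$. Fairness for $C_j$, together with integrality, and fairness for its second agent give
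\begin{align}
|M_j\cap X_j|&\ge|M_\ell\cap X_j|-c&&\text{for every }\ell\in[k],\label{eq:item1}\\
|M_j\setminus X_j|&\ge|A_a\setminus X_j|-c&&\text{for every }a\in N.\label{eq:item2}
\end{align}
Let $J$ index the $k/2$ centers with the fewest goods, and let $s=\max_{j\in J}|M_j|$. Each of the other $k/2$ centers has at least $s$ goods, so $s\le2d$.

We first show that $s>4c$. Cut each $M_\ell$ into blocks of $5c+1$ goods and a remainder of at most $5c$ goods. The blocks cover at least $3ck$ goods, so there are at least $k/2$ of them. By Lemma~\ref{lem:random}, some $X_j$ with $j\in J$ contains a block. Then~\eqref{eq:item1} gives $s\ge|M_j|\ge4c+1$.

Next, for each $\ell\notin J$, choose a set $Y_\ell$ of $s$ goods from $M_\ell$, and a set $Z_\ell$ of $\lceil s/2\rceil$ goods from the larger bundle of $C_\ell$. Apply Lemma~\ref{lem:random} to each of these two families. Since $|J|=k/2$, there is $j\in J$ such that $X_j$ contains some $Y_\ell$ and $M\setminus X_j$ contains some $Z_{\ell'}$. Adding~\eqref{eq:item1} and~\eqref{eq:item2} yields
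\[
s\ge|M_j|\ge(s-c)+(s/2-c).
\]
Thus $s\le4c$, a contradiction.
\end{proof}

\section{Equal spending via separating prices}\label{sec:market}

A \emph{market} consists of a finite set $G$ of goods and a finite set $I$ of \emph{bidders}, partitioned into nonempty groups $I_1,\dots,I_k$. Each bidder $b$ has a valuated matroid $(\F_b,\omega_b)$ on $G$ with values in $[0,1]$, and a \emph{rate} $\kappa_b>0$. At prices $p\in\R^G$, her cost for a base $S$ is
\[
\cost_b(S)=\kappa_b\Bigl(p(S)-\min_{S'\in\F_b}p(S')\Bigr)\ge0.
\]
A \emph{packing} is a choice of pairwise disjoint bases, one for each bidder. The market \emph{has $k-1$ spare goods} if every set of at most $k-1$ goods is avoided by some packing.

The following theorem gives every group two nearly identical purchases whose costs enclose a common budget, up to a small error. The multiplier $\mu_j$ is the value that group $j$ places on money.

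\begin{theorem}\label{thm:market}
Consider a market with $k-1$ spare goods, and let $0<\eta<1/k$. There are multipliers $\mu\in[\eta,1]^k$, prices $p\in\R^G$, a budget $P\ge0$, and bases $S_b^-,S_b^+\in\F_b$ for all $b\in I$, such that:
\begin{enumerate}[label=(M\arabic*),leftmargin=*,itemsep=3pt]
\item The sets $S_b^-\cup S_b^+$, for $b\in I$, are pairwise disjoint.
\item In each group, at most one bidder has $S_b^-\ne S_b^+$, and her two bases differ by the exchange of one good.
\item For all $j\in[k]$, $b\in I_j$, $S\in\F_b$ and $\sigma\in\{-,+\}$,
\[
\omega_b(S)-\mu_j\cost_b(S)\le\omega_b(S_b^\sigma)-\mu_j\cost_b(S_b^\sigma)+\eta .
\]
Moreover, $\mu_j\cost_b(S_b^\sigma)\le2$.
\item For all $j\in[k]$,
\[
\sum_{b\in I_j}\cost_b(S_b^-)\le P
\qquad\text{and}\qquad
\mu_jP\le\mu_j\sum_{b\in I_j}\cost_b(S_b^+)+2k|I|\eta .
\]
\end{enumerate}
\end{theorem}

Note that the error terms do not depend on the rates. We will later choose the rates as functions of $\eta$.

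\subsection{Separating prices}

We perturb the values by a vector $z\in(0,\eta/|G|)^{I\times G}$, to be fixed in Lemma~\ref{lem:exist}. Let
\[
\widetilde\omega_b(S)=\omega_b(S)+\sum_{g\in S}z_{b,g},
\qquad
\Delta=\Bigl\{\mu\in[\eta,1]^k:\ \sum_j\mu_j=1\Bigr\}.
\]
Thus $\omega_b\le\widetilde\omega_b\le\omega_b+\eta$. For $\mu\in\Delta$ and $b\in I_j$, put $w_b=\widetilde\omega_b/(\mu_j\kappa_b)$. This is again a valuated matroid.

\begin{definition}[Separating prices]
At $(\mu,p)$, bidder $b$ \emph{demands} the bases that maximize $w_b(S)-p(S)$. She \emph{claims} a good if it lies in at least one demanded base. The vector $p$ is \emph{separating for $\mu$} if no good is claimed by two bidders.
\end{definition}

Equivalently, $b\in I_j$ demands the bases that maximize $\widetilde\omega_b(S)-\mu_j\cost_b(S)$. Comparison with a base of cost zero shows that
\begin{equation}\label{eq:costbound}
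\mu_j\cost_b(S)\le1+\eta\le2\qquad\text{for every base $S$ demanded by $b\in I_j$.}
\end{equation}
There are finitely many bases, so a base that is not demanded at $(\mu,p)$ is not demanded in a neighborhood of $(\mu,p)$ either. We refer to this as \emph{stability of demand}.

\begin{lemma}\label{lem:min}
For each $\mu\in\Delta$, the separating price vectors are closed under coordinatewise minimum and under adding the same constant to all prices.
\end{lemma}

\begin{proof}
Adding a constant changes no demand, because all bases of a bidder have the same size.

For the minimum, we use the following substitutes property: if $b$ claims $g$ at $p$, and $p'\ge p$ satisfies $p'(g)=p(g)$, then $b$ claims $g$ at $p'$. To see this, let $S\ni g$ be demanded at $p$ and let $S'$ be demanded at $p'$. If $g\notin S'$, take $h$ as in~\eqref{eq:exchange}. Then
\[
w_b(S'-h+g)-w_b(S')\ge w_b(S)-w_b(S-g+h)\ge p(g)-p(h)\ge p'(g)-p'(h).
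\]
Hence $S'-h+g$ is also demanded at $p'$.

Now let $p^1,p^2$ be separating, and suppose that two bidders claim $g$ at $\min(p^1,p^2)$. Say $p^1(g)\le p^2(g)$. By the substitutes property, both claim $g$ at $p^1$, a contradiction.
\end{proof}

The spare goods are used in the next lemma. Informally, the multipliers have $k-1$ degrees of freedom, so they can create only $k-1$ independent ties, and withholding one good breaks one tie.

\begin{lemma}\label{lem:exist}
The vector $z$ can be chosen so that every $\mu\in\Delta$ has a separating price vector.
\end{lemma}

\begin{proof}
The \emph{welfare} of a packing $X$ is $W(X)=\sum_bw_b(X_b)$. It depends on $z$ and $\mu$. A \emph{chain} is a sequence $(X^\ell,Y^\ell,b_\ell,g_\ell)_{\ell=1}^k$ in which $X^\ell$ and $Y^\ell$ are packings avoiding $g_1,\dots,g_{\ell-1}$, and $g_\ell\in X^\ell_{b_\ell}\setminus Y^\ell_{b_\ell}$. In particular, the goods $g_\ell$ are distinct. The chain is \emph{tied} at $(z,\mu)$ if $W(X^\ell)=W(Y^\ell)$ for all $\ell$.

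Fix a chain. For fixed $\mu$, these $k$ equations are affine in $z$. The $\ell$-th equation contains $z_{b_\ell,g_\ell}$ with a nonzero coefficient, and contains no $z_{b_s,g_s}$ with $s<\ell$. The system is therefore triangular in these $k$ coordinates. It determines them as smooth functions of the other $|I||G|-k$ coordinates and of the positive vector $\mu$. Since $\Delta$ has dimension $k-1$, the vectors $z$ at which the chain is tied for some $\mu$ lie in a smooth image of an open subset of $\R^{|I||G|-1}$. This image has measure zero. There are finitely many chains, so we can fix $z$ such that no chain is tied for any $\mu\in\Delta$.

Now fix $\mu$. We claim that some packing $X$ is the unique maximizer of welfare among the packings that use exactly the same goods as $X$. Suppose not. For $\ell=1,\dots,k$, take a packing that avoids $g_1,\dots,g_{\ell-1}$, which is possible because there are $k-1$ spare goods. Among the packings that use exactly its goods, there are two distinct maximizers $X^\ell$ and $Y^\ell$. Choose $b_\ell$ and $g_\ell\in X^\ell_{b_\ell}\setminus Y^\ell_{b_\ell}$. This builds a tied chain, a contradiction.

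Let $G'$ be the set of goods used by $X$. By uniqueness, for small $\delta>0$ the packing $X$ is still an optimal partition of $G'$ for the valuated matroids $w_b(S)-\delta|S\cap X_b|$. Lemma~\ref{lem:walras} gives prices $p$ on $G'$ such that, for every $b$ and every base $S\subseteq G'$ of $b$,
\[
w_b(X_b)-p(X_b)\ge w_b(S)-p(S)+\delta|X_b\setminus S|.
\]
Give the goods outside $G'$ sufficiently high prices. Then $X_b$ is the only base demanded by $b$, and so the prices are separating.
\end{proof}

\begin{lemma}\label{lem:select}
There is a continuous map $\mu\mapsto p_\mu$ from $\Delta$ to $\R^G$ such that $p_\mu$ is separating for $\mu$.
\end{lemma}

\begin{proof}
By stability of demand, a vector that is separating for $\mu$ is separating for all nearby multipliers. Lemma~\ref{lem:exist} and compactness thus give a finite open cover $U_1,\dots,U_L$ of $\Delta$ and vectors $p^1,\dots,p^L$ such that $p^\ell$ is separating throughout $U_\ell$. Take a partition of unity subordinate to this cover and divide it by its pointwise maximum. We obtain continuous functions $\varphi_\ell:\Delta\to[0,1]$ such that $\varphi_\ell$ vanishes outside $U_\ell$ and $\max_\ell\varphi_\ell=1$ everywhere. Choose $H>2\max_{\ell,g}|p^\ell(g)|$ and define
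\[
p_\mu(g)=\min_{\ell\in[L]}\ \bigl(p^\ell(g)+H(1-\varphi_\ell(\mu))\bigr).
\]
This is continuous in $\mu$. An index with $\varphi_\ell(\mu)=0$ never attains the minimum, since any index with $\varphi_\ell(\mu)=1$ gives a smaller number. So $p_\mu$ is a minimum of constant shifts of vectors that are separating for $\mu$, and Lemma~\ref{lem:min} applies.
\end{proof}

\subsection{Equalizing the spending}

\begin{proof}[Proof of Theorem~\ref{thm:market}]
A \emph{purchase} of group $j$ at $\mu$ is a choice, for each $b\in I_j$, of a base demanded at $(\mu,p_\mu)$. Its cost is the sum of the costs of these bases. Let $J_j(\mu)$ be the closed interval between the smallest and the largest cost of a purchase. By~\eqref{eq:costbound},
\begin{equation}\label{eq:interval}
J_j(\mu)\subseteq[0,\,2|I|/\mu_j]\subseteq[0,\,2|I|/\eta].
\end{equation}
Costs are continuous in $\mu$. By stability of demand, the left endpoint of $J_j$ is lower semicontinuous and the right endpoint is upper semicontinuous. So $J_j$ has a closed graph.

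On the compact convex set $\Delta\times[0,2|I|/\eta]^k$, consider the correspondence
\[
(\mu,x)\ \longmapsto\ \Bigl(\argmax_{\mu'\in\Delta}\ \sum_j\mu'_jx_j\Bigr)\times\prod_{j}J_j(\mu).
\]
It has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(\mu,x)$. Set $p=p_\mu$ and $P=\max_jx_j$. Since $\mu$ maximizes $\sum_j\mu_jx_j$ over $\Delta$,
\begin{equation}\label{eq:slack}
x_j=P\qquad\text{whenever }\mu_j>\eta.
\end{equation}
Some $j$ has $\mu_j\ge1/k>\eta$, so~\eqref{eq:interval} and~\eqref{eq:slack} give $P\le2k|I|$.

Fix a group $j$. We can walk from a cheapest purchase to a most expensive one through purchases, exchanging one good of one bidder at each step. Let $(S_b^+)_{b\in I_j}$ be the first purchase on this walk that costs at least $x_j$. Let $(S_b^-)_{b\in I_j}$ be its predecessor, or the same purchase if there is no predecessor. In both cases,
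\[
\sum_{b\in I_j}\cost_b(S_b^-)\le x_j\le\sum_{b\in I_j}\cost_b(S_b^+).
\]

Property (M2) holds by construction. All the chosen bases are demanded at separating prices, which gives (M1). Property (M3) follows from $\omega_b\le\widetilde\omega_b\le\omega_b+\eta$ and~\eqref{eq:costbound}. The first inequality of (M4) follows from $x_j\le P$. The second follows from~\eqref{eq:slack} if $\mu_j>\eta$, and from $P\le2k|I|$ if $\mu_j=\eta$.
\end{proof}

\section{Inter-fairness via separating prices: Additive agents and centers with bundle-based valuations}\label{sec:bundle}

\subsection{Any number of goods}

We now prove Theorem~\ref{thm:main}. The idea is to attach a charge to every bundle, so that each agent almost maximizes value minus charge. If the agents of a center all place the same value on money, their inequalities can be added along any matching of agents to bundles. Envy between centers is then controlled by total charges, which Theorem~\ref{thm:market} equalizes. To obtain EF1 for the agents, we let each of them buy in several rounds, with money becoming much more expensive from one round to the next.

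\medskip\noindent\textbf{The market.}
Scale all valuations by a common factor so that $v_a(g)\le1$ for all $a$ and $g$. Add dummy goods, worthless to everyone, to obtain a set $G$ with $|G|=knT+k-1$ for some integer $T\ge1$. It suffices to prove the theorem for $G$, since deleting dummy goods changes no value.

Let $\gamma>0$ be smaller than every positive difference between two numbers of the form $\sum_{a\in N}v_a(X_a)$, where the $X_a\subseteq G$ are arbitrary. An inequality between two such numbers that holds up to an error of $\gamma$ then holds exactly. Choose $0<\eta<1/k$ with
\[
(2k^2+3)\,nT\eta\le\gamma.
\]

For every agent $a\in N_j$ and every $t\in[T]$, put a bidder $(a,t)$ in group $I_j$. Her bases are the singletons of $G$, her value for $\{g\}$ is $v_a(g)$, and her rate is $\eta^{-2t}$. There are $knT$ bidders, so the market has $k-1$ spare goods.

Apply Theorem~\ref{thm:market}. Shifting all prices changes no cost, so assume that $\min_gp(g)=0$. For $\sigma\in\{-,+\}$, write $S^\sigma_{(a,t)}=\{g^\sigma_{a,t}\}$ and define
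\[
A_a^\sigma=\{g^\sigma_{a,1},\dots,g^\sigma_{a,T}\},\qquad
q^\sigma_{a,t}=\eta^{-2t}p(g^\sigma_{a,t}),\qquad
q_a^\sigma=\sum_{t=1}^Tq^\sigma_{a,t},\qquad
f_a=g^+_{a,1}.
\]
We give the set $A_a^\sigma$ the \emph{charge} $q_a^\sigma$, and the set $A_a^+\setminus\{f_a\}$ the charge $0$. A bundling is \emph{affordable} if it consists of $n$ sets of these forms whose charges sum to at most $P$.

\begin{lemma}\label{lem:bundles}
The following hold for all agents $a,a'$ and all centers $C_i,C_j$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item $v_a(A^+_{a'}\setminus\{f_{a'}\})\le v_a(A_a^+)$.
\item If $v_a(A^+_{a'})>v_a(A_a^+)$, then $q^+_{a'}>q^+_a$.
\item Every affordable bundling $B$ satisfies $v_{C_i}(B)\le\sum_{a\in N_i}v_a(A_a^+)$.
\item The bundling $(A_a^-)_{a\in N_j}$ is affordable, and some $a_j\in N_j$ satisfies $\sum_{a\in N_j\setminus\{a_j\}}q_a^+\le P$.
\end{enumerate}
\end{lemma}

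\begin{proof}
For $a\in N_i$, let $u_{a,t}=v_a(g^+_{a,t})-\mu_iq^+_{a,t}$ and $u_a=\sum_tu_{a,t}$. Thus
\begin{equation}\label{eq:own}
v_a(A_a^+)=u_a+\mu_iq_a^+.
\end{equation}
Property (M3) for bidder $(a,t)$ states that
\begin{equation}\label{eq:slot}
v_a(g)\le u_{a,t}+\mu_i\eta^{-2t}p(g)+\eta\qquad\text{for all }g\in G.
\end{equation}
Taking $g=g^\sigma_{a',t}$ and summing over $t$ gives
\begin{equation}\label{eq:whole}
v_a(A^\sigma_{a'})\le u_a+\mu_iq^\sigma_{a'}+T\eta.
\end{equation}

Next, let $t<T$ and take $g=g^+_{a',t+1}$. All multipliers lie in $[\eta,1]$, so the last part of (M3) gives $q^+_{a',t+1}\le2/\eta$. Consequently,
\[
\mu_i\eta^{-2t}p(g)=\mu_i\eta^2q^+_{a',t+1}\le2\eta,
\]
and~\eqref{eq:slot} yields $v_a(g^+_{a',t+1})\le u_{a,t}+3\eta$. Applying~\eqref{eq:slot} to a good of price zero also gives $0\le u_{a,T}+\eta$. The sum of these $T$ inequalities shows that
\begin{equation}\label{eq:tail}
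v_a(A^+_{a'}\setminus\{f_{a'}\})\le u_a+3T\eta.
\end{equation}

By~\eqref{eq:own} and~\eqref{eq:tail}, statement (i) holds up to an error of $3T\eta\le\gamma$, and hence exactly. If $q^+_{a'}\le q^+_a$, then~\eqref{eq:own} and~\eqref{eq:whole} give $v_a(A^+_{a'})\le v_a(A_a^+)+T\eta$. The error can again be dropped, which proves (ii).

For (iii), match the sets of $B$ to the agents of $N_i$ in any way. Add the corresponding instances of~\eqref{eq:whole} and~\eqref{eq:tail}, and then use (M4) with $|I|=knT$. We obtain
\[
v_{C_i}(B)\le\sum_{a\in N_i}u_a+\mu_iP+3nT\eta
\le\sum_{a\in N_i}\bigl(u_a+\mu_iq_a^+\bigr)+(2k^2+3)\,nT\eta .
\]
Now~\eqref{eq:own} and the choice of $\eta$ give (iii).

Finally, (M4) gives $\sum_{a\in N_j}q_a^-\le P$. By (M2), we have $q_a^+=q_a^-$ for all agents of $N_j$ except possibly one, whom we call $a_j$. Charges are nonnegative, so (iv) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
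In each allocation below, every agent $a$ receives value at least $v_a(A_a^+)$. By Lemma~\ref{lem:bundles}(iii), no center then values an affordable bundling above its own realized value. To prove EF$c$ for the centers, it is therefore enough to make each center's bundling affordable by deleting at most $c$ goods.

\medskip\noindent\textbf{(a)}
Give $A_a^+$ to each agent $a$. By (M1), this is an allocation, and it leaves a set $E$ of exactly $k-1$ goods of $G$ unallocated. It is inter-EF1 by Lemma~\ref{lem:bundles}(i). By Lemma~\ref{lem:bundles}(iv), deleting $f_{a_j}$ makes the bundling of $C_j$ affordable.

\medskip\noindent\textbf{(b)}
Start from the allocation in (a). Call a center \emph{undecided} if one of its bidders $(a,t)$ has $g^-_{a,t}\ne g^+_{a,t}$. This bidder is unique by (M2), and we add $g^-_{a,t}$ to the bundle of $a$. By (M1), the goods added in this way are distinct members of $E$. If $s$ centers are undecided, then $k-1-s$ goods remain. Give them to agents of the other $k-s$ centers, at most one good per center.

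Every bundle has gained at most one good, so the allocation is inter-EF2. From an undecided center $C_j$, delete $g^+_{a,t}$. From any other center $C_j$, delete the added good, if there is one. In both cases what remains is $(A_a^-)_{a\in N_j}$, which is affordable.

\medskip\noindent\textbf{(c)}
Complete the allocation in (a) by envy-cycle elimination among all the agents~\cite{LMMS}. This procedure rotates bundles along cycles of envy until some bundle is unenvied, adds an unallocated good to that bundle, and repeats. It preserves inter-EF1. No agent's value ever decreases, and it strictly increases whenever she takes part in a rotation.

At the end, agent $a$ holds $A^+_{\tau(a)}\cup E_a$, where $\tau$ is a permutation of $N$ and the sets $E_a$ partition $E$. If $E_a=\emptyset$, then either $\tau(a)=a$ or $v_a(A^+_{\tau(a)})>v_a(A_a^+)$. In both cases $q^+_{\tau(a)}\ge q^+_a$, by Lemma~\ref{lem:bundles}(ii).

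Fix a center $C_j$. Let $e=\sum_{a\in N_j}|E_a|$ and $d=k-1-e$. At most $d$ agents outside $N_j$ have $q^+_{\tau(a)}<q^+_a$. Since $\tau$ is a permutation, it follows that for every $\theta\ge0$,
\[
\bigl|\{a\in N_j:q^+_{\tau(a)}>\theta\}\bigr|
\le\bigl|\{a\in N_j:q^+_a>\theta\}\bigr|+d
\le\bigl|\{a\in N_j\setminus\{a_j\}:q^+_a>\theta\}\bigr|+d+1.
\]
Let $L$ consist of the $\min(n,d+1)$ agents of $N_j$ with the largest values of $q^+_{\tau(a)}$. Then
\[
\bigl|\{a\in N_j\setminus L:q^+_{\tau(a)}>\theta\}\bigr|\le\bigl|\{a\in N_j\setminus\{a_j\}:q^+_a>\theta\}\bigr|.
\]
Integrating over $\theta\ge0$ and using Lemma~\ref{lem:bundles}(iv) gives $\sum_{a\in N_j\setminus L}q^+_{\tau(a)}\le P$. So the bundling of $C_j$ becomes affordable when we delete its $e$ added goods and the goods $f_{\tau(a)}$ for $a\in L$. These are at most $e+d+1=k$ goods.

\medskip\noindent\textbf{(d)}
Start again from the allocation in (a). In each center, choose an agent $a$ with the smallest charge $q_a^+$. By Lemma~\ref{lem:bundles}(ii), no agent of her center envies her. Give the goods of $E$ to $k-1$ of the chosen agents, one each. The result is complete and intra-EF1. Deleting $f_{a_j}$ and the added good, if any, makes the bundling of $C_j$ affordable.
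\end{proof}

\subsection{One-to-one allocations and balanced EF1}

When each agent needs at most one good, we can let a center act as a single bidder and reserve room for a spare good. This gives complete allocations with no loss in fairness. We present the argument for ordinary fair division among $k$ agents.

A valuation $v:2^M\to\R_{\ge0}$ is \emph{gross substitutes}~\cite{KC} if, for all prices $p\le p'$ and every maximizer $S$ of $v(S)-p(S)$, some maximizer of $v(S')-p'(S')$ contains all goods of $S$ whose price is unchanged. A partition of $M$ is \emph{balanced} if the sizes of its parts differ by at most one.

\begin{theorem}\label{thm:balanced}
For any number of goods and any number of agents with monotone gross substitutes valuations, there is a complete allocation that is balanced and EF1.
\end{theorem}

The following lemma is a direct check from the known exchange properties of gross substitutes. Its proof is in Appendix~\ref{app:bundle}.

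\begin{lemma}\label{lem:gs}
Let $v$ be a monotone gross substitutes valuation on $M$, let $D$ be a finite set disjoint from $M$, and let $1\le r\le|M|$. Let $\F$ consist of the $r$-element subsets of $M\cup D$ that contain at most one element of $D$. Then $\omega(S)=v(S\cap M)$ is a valuated matroid with bases $\F$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
Let the valuations be $v_1,\dots,v_k$, scaled to take values in $[0,1]$. Write $m=kr+\rho$ with $0\le\rho<k$. The cases $k=1$ and $r=0$ are trivial. Otherwise, add a set $D$ of $k-1-\rho$ dummy goods. Let group $j$ consist of one bidder of rate $1$, with the valuated matroid obtained from $v_j$ by Lemma~\ref{lem:gs}. There are $kr+k-1$ goods. Any $kr$ of them can be split into $k$ bases, because they include fewer than $k$ dummies. So the market has $k-1$ spare goods.

Apply Theorem~\ref{thm:market}, and put $X_j^\sigma=S_j^\sigma\cap M$. All bidders have the same cost function. Hence (M3) and (M4) give
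\[
v_i(X_j^-)\le v_i(X_i^+)+\mu_i\bigl(P-\cost(S_i^+)\bigr)+\eta\le v_i(X_i^+)+(2k^2+1)\eta .
\]
The valuations take finitely many values, so for small enough $\eta$ we have
\begin{equation}\label{eq:balanced}
v_i(X_j^-)\le v_i(X_i^+)\qquad\text{for all }i,j.
\end{equation}
Call a set $Z\subseteq M$ \emph{suitable for $j$} if $X_j^+\subseteq Z$ and $|Z\setminus X_j^-|\le1$. By~\eqref{eq:balanced} and monotonicity, any allocation of suitable sets is EF1. It remains to find one that is complete and balanced.

By (M1) and (M2), the sets $U_j=X_j^-\cup X_j^+$ are pairwise disjoint and suitable, and their sizes lie in $\{r-1,r,r+1\}$. We distinguish three kinds of indices, which need not cover all of $[k]$.
\begin{itemize}[itemsep=2pt]
\item Index $j$ is \emph{short} if $|U_j|=r-1$. Then $X_j^-=X_j^+$, so $U_j$ stays suitable after adding any one good.
\item Index $j$ is \emph{long} if $|U_j|=r+1$. Then $X_j^+$ is a suitable subset of $U_j$ of size $r$.
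\item Index $j$ is \emph{open} if $|U_j|=r$ and $X_j^-=X_j^+$. Again $U_j$ stays suitable after adding any one good.
\end{itemize}
Suppose that $s$ indices are short and $t$ are long. Then exactly $s+\rho-t$ goods of $M$ lie in no $U_j$; call them free.

If $t\ge\rho$, replace $U_j$ by $X_j^+$ for $t-\rho$ of the long indices. There are now exactly $s$ free goods, and we add one to each short set.

If $t<\rho$, first add one free good to each short set, which leaves $\rho-t$ free goods. By (M1), at least $k-|D|=\rho+1$ indices have no dummy in $S_j^-\cup S_j^+$. Each such index is long or open, so more than $\rho-t$ indices are open. Add the remaining goods to distinct open sets.

In both cases, all goods are allocated and every set is suitable and has size $r$ or $r+1$.
\end{proof}

\begin{corollary}\label{cor:one}
Under the assumptions of Theorem~\ref{thm:main}, if $m\le kn$, there is a complete \lev{EF1}{inter-EF1} allocation in which every agent receives at most one good.
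\end{corollary}

\begin{proof}
For $S\subseteq M$, let $V_i(S)$ be the maximum weight of a matching between $N_i$ and $S$, where the edge $(a,g)$ has weight $v_a(g)$. Such matching valuations are monotone and gross substitutes~\cite{LLN}. Theorem~\ref{thm:balanced} gives a balanced EF1 partition $(Z_1,\dots,Z_k)$ for $V_1,\dots,V_k$, and $|Z_j|\le n$ for all $j$.

Distribute $Z_j$ within $C_j$ by a maximum-weight matching. Weights are nonnegative, so this matching can be chosen to cover $Z_j$. Each agent receives at most one good, which makes the allocation inter-EF1. The realized value of $C_i$ is $V_i(Z_i)$, and $v_{C_i}(B_j\setminus Z)=V_i(Z_j\setminus Z)$ for every set $Z$. Hence the allocation is EF1 for the centers.
\end{proof}

\section{Discussion}

For additive agents and equally sized centers, the way a center evaluates other shares decides whether the two levels can be reconciled. Bundle-based centers admit constant guarantees at both levels, and item-based centers do not. The following questions remain open.

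\begin{enumerate}
\item \textbf{The last $k-1$ goods.} Is there always a complete \lev{EF1}{inter-EF1} allocation for bundle-based centers when $m>kn$? We do not know this even for intra-EF1. Our argument for the centers places a spare good with the agent who is indifferent about it, whereas our argument for the agents places it with an unenvied agent. These two agents can differ.

\item \textbf{Computation.} Theorem~\ref{thm:market} relies on compactness and on Kakutani's theorem. Can the allocations of Theorems~\ref{thm:main} and~\ref{thm:balanced} be found in polynomial time, at least for constant $k$?

\item \textbf{Item-based centers.} Theorem~\ref{thm:item} gives a lower bound of $\Omega(\log k)$ goods with two agents per center. We do not know whether it is tight.
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{BCEZ} N.~Benabbou, M.~Chakraborty, E.~Elkind, and Y.~Zick. Fairness towards groups of agents in the allocation of indivisible items. In \emph{IJCAI}, 2019.

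\bibitem{BDNSV} J.~Brustle, J.~Dippel, V.~V. Narayan, M.~Suzuki, and A.~Vetta. One dollar each eliminates envy. In \emph{EC}, 2020.

\bibitem{Budish} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119, 2011.

\bibitem{CKMS} B.~R. Chaudhury, T.~Kavitha, K.~Mehlhorn, and A.~Sgouritsa. A little charity guarantees almost envy-freeness. \emph{SIAM Journal on Computing}, 50, 2021.

\bibitem{CRDS} B.~Cookson, J.~de~Raaij, M.~Dupr\'e la Tour, and N.~Shah. Balanced fair division. arXiv:2612.29275, 2026.

\bibitem{DFIMM} A.~Deligkas, M.~Fasoulakis, S.~D. Ioannidis, A.~Mancho, and E.~Markakis. Delegated fair division. arXiv:2607.27743, 2026.

\bibitem{DS} M.~Develin and B.~Sturmfels. Tropical convexity. \emph{Documenta Mathematica}, 9, 2004.

\bibitem{DW} A.~W.~M. Dress and W.~Wenzel. Valuated matroids. \emph{Advances in Mathematics}, 93, 1992.

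\bibitem{Dupre} M.~Dupr\'e la Tour. Bad news for couples: Bounds for fair division of indivisible items among groups. arXiv:2601.01012, 2026.

\bibitem{FY} S.~Fujishige and Z.~Yang. A note on Kelso and Crawford's gross substitutes condition. \emph{Mathematics of Operations Research}, 28, 2003.

\bibitem{GS} F.~Gul and E.~Stacchetti. Walrasian equilibrium with gross substitutes. \emph{Journal of Economic Theory}, 87, 1999.

\bibitem{HZ} A.~Hylland and R.~Zeckhauser. The efficient allocation of individuals to positions. \emph{Journal of Political Economy}, 87, 1979.

\bibitem{KC} A.~S. Kelso and V.~P. Crawford. Job matching, coalition formation, and gross substitutes. \emph{Econometrica}, 50, 1982.

\bibitem{KSV} M.~Kyropoulou, W.~Suksompong, and A.~A. Voudouris. Almost envy-freeness in group resource allocation. \emph{Theoretical Computer Science}, 841, 2020.

\bibitem{LLN} B.~Lehmann, D.~Lehmann, and N.~Nisan. Combinatorial auctions with decreasing marginal utilities. \emph{Games and Economic Behavior}, 55, 2006.

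\bibitem{LMMS} R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, 2004.

\bibitem{LBBM} M.~Lucet, N.~Benabbou, A.~Beynier, and N.~Maudet. Multilevel fair allocation under additive preferences. arXiv:2608.24400, 2026.

\bibitem{Mahara} R.~Mahara. Existence of fair and efficient allocation of indivisible chores. In \emph{SODA}, 2026.

\bibitem{MS} P.~Manurangsi and W.~Suksompong. Almost envy-freeness for groups: Improved bounds via discrepancy theory. \emph{Theoretical Computer Science}, 930, 2022.

\bibitem{Murota} K.~Murota. Valuated matroid intersection I: Optimality criteria. \emph{SIAM Journal on Discrete Mathematics}, 9, 1996.

\bibitem{MuS} K.~Murota and A.~Shioura. M-convex function on generalized polymatroid. \emph{Mathematics of Operations Research}, 24, 1999.

\bibitem{Negishi} T.~Negishi. Welfare economics and existence of an equilibrium for a competitive economy. \emph{Metroeconomica}, 12, 1960.

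\bibitem{STZ} J.~Scarlett, N.~Teh, and Y.~Zick. For one and all: Individual and group fairness in the allocation of indivisible goods. arXiv:2302.06958, 2023.

\end{thebibliography}

\appendix

\section{Missing proofs from Section~\ref{sec:prelims}}\label{app:prelims}

\begin{proof}[Proof of Lemma~\ref{lem:walras}]
The weight-splitting theorem of Murota~\cite{Murota} states the following. Let $\omega$ and $\omega'$ be valuated matroids on the same ground set, and let $X$ maximize $\omega+\omega'$ over their common bases. Then there is an additive function $y$ such that $X$ maximizes $\omega-y$ over the bases of the first and $\omega'+y$ over the bases of the second.

Take the ground set $I\times G$. Let $\omega$ be the direct sum of the $\omega_b$. Let $\omega'$ be identically zero, with bases the sets that contain exactly one pair $(b,g)$ for each $g\in G$. The common bases are the partitions of $G$ into bases, so the theorem applies to $(X_b)_{b\in I}$.

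Set $p(g)=\max_by(b,g)$. Optimality for $\omega'+y$ means that $y(b,g)=p(g)$ whenever $g\in X_b$. Optimality for $\omega-y$ then gives, for every $b$ and $S\in\F_b$,
\[
\omega_b(X_b)-p(X_b)=\omega_b(X_b)-\sum_{g\in X_b}y(b,g)\ge\omega_b(S)-\sum_{g\in S}y(b,g)\ge\omega_b(S)-p(S).\qedhere
\]
\end{proof}

\section{Missing proofs from Section~\ref{sec:item}}\label{app:item}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Put each good in each $X_j$ independently with probability $1/2$. Fix $k/2$ pairwise disjoint sets of at most $2d$ goods each. The probability that a given $X_j$ contains none of them is at most
\[
(1-4^{-d})^{k/2}\le\exp(-4^{-d}k/2).
\]
The probability that this happens for $k/4$ given indices is at most $\exp(-4^{-d}k^2/8)=\exp(-4^dk/8)$, since $k=16^d$. The same bound holds for the complements.

There are at most $(k/2+1)^m\le k^{dk}\le\exp(3d^2k)$ choices for the disjoint sets, and at most $2^k$ choices for the indices. So the probability that the lemma's property fails is at most
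\[
2^{k+1}\exp\bigl(3d^2k-4^dk/8\bigr)\le\exp\bigl(k\,(1+3d^2-4^d/8)\bigr),
\]
which is less than $1$ because $d\ge16$.
\end{proof}

\section{Missing proofs from Section~\ref{sec:bundle}}\label{app:bundle}

\begin{proof}[Proof of Lemma~\ref{lem:gs}]
Monotone gross substitutes valuations are M$^\natural$-concave~\cite{FY}. By~\cite{MuS}, this is equivalent to the following two properties holding for all $X,Y\subseteq M$.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item For every $g\in X\setminus Y$, either some $h\in Y\setminus X$ satisfies $v(X)+v(Y)\le v(X-g+h)+v(Y-h+g)$, or else $|X|>|Y|$ and $v(X)+v(Y)\le v(X-g)+v(Y+g)$.
\item If $|X|<|Y|$, then some $h\in Y\setminus X$ satisfies $v(X)+v(Y)\le v(X+h)+v(Y-h)$.
\end{enumerate}
Let $S,S'\in\F$ and $g\in S\setminus S'$. Put $X=S\cap M$ and $Y=S'\cap M$. We choose $h\in S'\setminus S$ as follows.

Suppose that $g\in M$. In the first case of (G1), take the good $h$ given there. In the second case, $|X|=r$ and $|Y|=r-1$. Then $S'$ contains an element of $D$ while $S$ contains none, and we let $h$ be this element.

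Suppose that $g\in D$. If $S'$ contains an element of $D$, let $h$ be this element; the exchange then changes neither value. Otherwise $|X|=r-1<r=|Y|$, and we take the good $h$ given by (G2).

In every case, both $S-g+h$ and $S'-h+g$ contain at most one element of $D$, and~\eqref{eq:exchange} holds.
\end{proof}

\end{document}
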